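\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\PoE}{\mathrm{PoE}}
\newcommand{\Pu}{\Pr\nolimits_{\mathrm{unif}}}

\title{Explainable $k$-Means with Extra Leaves:\\ The Optimal Trade-off in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explainable clustering assigns points to centroids through a decision tree with axis-parallel cuts. For $k$-means in $d$ dimensions, Charikar and Hu (SODA 2022) proved that a tree with $k$ leaves can come within a factor $k^{1-2/d}\,\mathrm{poly}(d\log k)$ of the best unconstrained clustering. Makarychev and Shan (STOC 2022) proved that $(1+\delta)k$ leaves give a factor $O(\delta^{-1}\log^2k\log\log k)$ in any dimension.

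We show that for every fixed $d\ge2$ and all $0\le s<k$, the best factor achievable with $k+s$ leaves is $\Theta\big((k/(s+1))^{1-2/d}\big)$. In particular, $1.01k$ leaves give a constant factor. When $2^d\le s<k/\log_2d$, we also determine the dependence on the dimension: the factor is $\Theta\big(d^2(k/s)^{1-2/d}\big)$, with absolute constants. Our algorithm runs in polynomial time and looks only at the centroids. In fixed dimension, the same random tree is optimal up to constants for sums of $z$-th powers of distances, for every fixed $z\ge1$. Here the factor is $\Theta\big(\max\{1,(k/(s+1))^{z-1-z/d}\}\big)$, with a phase transition at $z=d/(d-1)$.
\end{abstract}

\section{Introduction}

A $k$-means clustering sends every point to the nearest of $k$ centroids, so the reason for a single assignment can involve all the features at once. Dasgupta, Frost, Moshkovitz, and Rashtchian \cite{DFMR20} proposed to make the assignment with a decision tree that compares one feature with a threshold at each node. The quality of such a tree is measured by its \emph{competitive ratio}: its cost divided by the cost of the best unconstrained clustering with $k$ centroids.

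For trees with $k$ leaves, the $O(k^2)$ ratio of \cite{DFMR20} was reduced to $k\,\mathrm{polylog}(k)$ in \cite{MS21,GJPS21,EMN22}, and then to $O(k\log\log k)$ by Gupta, Pittu, Svensson, and Yuan \cite{GPSY23}. In high dimension the ratio is $\Omega(k)$ \cite{GJPS21,EMN22}. Two ways around this lower bound are known. The first is low dimension. Charikar and Hu \cite{CH22} achieved the ratio $O\big(k^{1-2/d}d^4(\log k)^8(\log\log k)^3\big)$ in $\bR^d$ and $O(\log k\log\log k)$ in the plane, and proved a lower bound of $k^{1-2/d}/\mathrm{polylog}(k)$. The second is a slightly larger tree, as suggested in \cite{FMR20}. Makarychev and Shan \cite{MS22} achieved $O(\delta^{-1}\log^2k\log\log k)$ with $(1+\delta)k$ leaves in expectation. They also proved an $\Omega(\delta^{-1}\log^2k)$ lower bound in high dimension, for $\log^3k/\sqrt k<\delta<1/100$.

These results do not say what extra leaves are worth in low dimension. In $\bR^3$, for example, they give the ratio $k^{1/3}\,\mathrm{polylog}(k)$ with $k+\sqrt k$ leaves and $O(\log^2k\log\log k)$ with $1.01k$ leaves. We show that the correct ratios are $\Theta(k^{1/6})$ and $\Theta(1)$.

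\paragraph{Our results.}
Let $\lambda=\max\{k/(s+1),\log_2d\}$. We give an efficient algorithm that builds a tree with at most $k+s$ leaves and expected competitive ratio
\[
O\big(d^2\lambda^{1-2/d}\big)
\]
for $k$-means (Theorem~\ref{thm:main}). The case $s=0$ removes all the logarithms of $k$, and a factor $d^2$, from the main theorem of \cite{CH22}, and it gives a constant ratio in the plane. For $s=\delta k$ the bound does not depend on $k$.

We prove a lower bound of $\Omega((k/(s+1))^{1-2/d})$ for all $s<k$, so the trade-off is optimal in every fixed dimension. For $2^d\le s<k/\log_2d$ we show that the factor $d^2$ is necessary too (Theorem~\ref{thm:lb}). Outside that range we do not determine the dependence on $d$. In particular, the bound of \cite{GPSY23} is smaller than ours when $s=0$ and $d\ge\log k$.

The algorithm is told neither the data nor the objective. If the cost is the sum of the $z$-th powers of $\ell_p$-distances, then for fixed $d$ and $z$ its ratio is $O(\max\{1,(k/(s+1))^{z-1-z/d}\})$, and this is again optimal (Corollary~\ref{cor:tight}). Thus explainability with $k$ leaves costs a factor independent of $k$ exactly when $z\le d/(d-1)$. All the upper bounds come from one statement about the distribution of the error of a single point (Theorem~\ref{thm:point}).

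\paragraph{Technical overview.}
Suppose that a cut in a box of width $L$ separates a point from a centroid at distance $r$. Charikar and Hu use a forbidden region and a volume argument to ensure that a replacement centroid exists at distance about $L(r/L)^{1/d}$. Later cuts may take the replacement away, and much of their proof is spent tracking repeated re-assignments. We keep their exponent and their idea of forbidding cuts, but we obtain the bound for the \emph{final} centroid.

To do so, we build a random hierarchy of boxes with a \emph{margin property}. A box of width $L'$ that contains no centroid still contains none after each face is pushed outward by about $L(L'/L)^d$, where $L$ is the scale at which that face was cut. Whether a cut leads to a violation depends on cuts that have not been made yet. We therefore attach to every face a potential that measures all the violating boxes that could later use it. The potential of a new face is small, because every violating box contains a Whitney cube of the complement of the centroids, and such cubes are disjoint across all scales. Keeping the potentials below one forbids few cuts, so the cuts remain nearly uniform.

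Extra leaves go to empty boxes that have a centroid just outside. By the margin property, one face of such a box must come from a much larger scale, which makes the event unlikely. It remains to avoid paying this probability once per scale. For a fixed centroid and direction, we show that the relevant events telescope over the scales. Centroids near two faces at once are rarer, and we count them with nets.

\paragraph{Related work.}
Placing a centroid on both sides of a nearby cut is the central idea of \cite{MS22}. Algorithms that see only the centroids appear in \cite{MS21,GJPS21,EMN22}. For $z=p$, Gamlath, Jia, Polak, and Svensson \cite{GJPS21} proved the dimension-free ratio $O(k^{p-1}\log^2k)$. Laber and Murtinho \cite{LM21} showed that the ratio for $k$-center with $k$ leaves is $\Theta(k^{1-1/d})$ in fixed dimension, which agrees with the limit $z\to\infty$ of the $z$-th root of our bound.

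Our construction uses randomly shifted grids (see \cite{Aro98}), Whitney cubes \cite{Whi34}, pessimistic estimators \cite{Rag88}, and the farthest-point ordering \cite{Gon85}. Our lower bound follows the scheme of \cite{LM21,CH22,MS22}, in which well-separated centroids have dense coordinate projections and a few data points next to each. Arithmetic modulo a prime was used for such a purpose in \cite{GJPS21}.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ub} proves the upper bounds and Section~\ref{sec:lb} the lower bounds. Three auxiliary claims are proved in Appendix~\ref{sec:helper}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k,d\ge2$ and $0\le s<k$ are integers, $p\in[1,\infty]$, and $z\ge1$. We put
\[
z_*=\frac d{d-1}\qquad\text{and}\qquad\lambda=\max\Big\{\frac k{s+1},\ \log_2d\Big\}.
\]
The $j$-th coordinate of a point $x$ is $x(j)$, and the $j$-th side of a box $v$ is the interval $v(j)$. The letter $C$ and the constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute unless stated otherwise.

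Every internal node of a \emph{decision tree} $T$ carries a cut $(j,\theta)$, and sends $x$ to the left if $x(j)\le\theta$ and to the right otherwise. Every leaf is labelled with a point of $\bR^d$, and $T(x)$ is the label that $x$ reaches. The $(p,z)$-cost of $T$ on a finite set $X$ is $\sum_{x\in X}\|x-T(x)\|_p^z$. Its competitive ratio is this cost divided by $\min_{|Y|=k}\sum_{x\in X}\min_{y\in Y}\|x-y\|_p^z$. The case $p=z=2$ is $k$-means.

The \emph{price of explainability} $\PoE_{p,z}(k,s,d)$ is the supremum, over finite $X\subseteq\bR^d$ with $|X|>k$, of the best competitive ratio of a tree with at most $k+s$ leaves. Our upper bounds use only $k$ distinct labels, while our lower bounds allow a different label at every leaf.

Algorithms may do real arithmetic and draw uniform real numbers. Polynomial time means polynomial in $k$, $d$, and the logarithm of the ratio between the largest and the smallest distance among the centroids. For rational inputs, this logarithm is at most linear in the input length.

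\section{Explainable clustering with $k+s$ leaves}\label{sec:ub}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that takes $s$ and a set $Y$ of $k$ centroids in $\bR^d$, runs in expected polynomial time, and outputs a decision tree $T$ with at most $k+s$ leaves and labels in $Y$. For all $x\in\bR^d$ and all $p,z$, the tree satisfies
\[
\bE\|x-T(x)\|_p^z\le\rho\cdot\min_{y\in Y}\|x-y\|_p^z,
\]
where we may take
\begin{enumerate}
\item $\rho=Cd^2\lambda^{1-2/d}$ if $p=z=2$;
\item $\rho=(Cd^2)^z\max\{1,\lambda^{z-1-z/d}\}$ in all cases;
\item $\rho=\frac{C^z}{z-z_*}\,d^{\,z-1+\max\{1,z/p\}}\lambda^{z-1-z/d}$ if $z>z_*$.
\end{enumerate}
\end{theorem}

If $Y$ comes from a constant-factor approximation algorithm for $k$-means, such as \cite{KMNPSW04}, the expected competitive ratio is therefore $O(d^2\lambda^{1-2/d})$.

We derive Theorem~\ref{thm:main} from a finer statement. Let
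\[
\kappa=C_0(d\lambda)^{1-1/d},
\]
where the absolute constant $C_0\ge256$ is fixed in Section~\ref{sec:algorithm}. Since $d\log_2d\le2^d$, we have $\kappa\ge128\,d\log_2d$.

\begin{theorem}\label{thm:point}
There is an algorithm with the input, output, and running time of Theorem~\ref{thm:main} such that the following holds for all $x\in\bR^d$ and $y\in Y$. With $r_j=|x(j)-y(j)|$ and $\Delta=\|x-T(x)\|_\infty$,
\begin{enumerate}
\item $\Delta\le48\kappa\|r\|_\infty$ always;
\item $\Pr[\Delta>t]\le C\sum_{j:\,r_j>t/(48\kappa)}(r_j/t)^{z_*}$ for all $t>0$;
\item $\bE\Delta^{z_*}\le Cd\sum_jr_j^{z_*}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use $\|x-T(x)\|_p\le d^{1/p}\Delta$. For $z\ge z_*$ we also have $\kappa^{z-z_*}\le C_0^zd^{z-1}\lambda^{z-1-z/d}$.

For $z>z_*$, integrating the tail bound against $zt^{z-1}\,\mathrm dt$ gives
\[
\bE\Delta^z\le\frac{Cz}{z-z_*}(48\kappa)^{z-z_*}\|r\|_z^z.
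\]
The third bound follows because $\|r\|_z^z\le d^{\max\{0,1-z/p\}}\|r\|_p^z$.

Items 1 and 3 of Theorem~\ref{thm:point} give $\bE\Delta^z\le Cd(48\kappa)^{z-z_*}\|r\|_1^z$ for $z\ge z_*$. Item 3 and Jensen's inequality give $\bE\Delta^z\le(Cd)^z\|r\|_1^z$ for $z\le z_*$. The second bound follows because $d^{1/p}\|r\|_1\le d\|r\|_p$.

The first bound follows from the second if $d=2$, and from the third if $d\ge3$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:point}. All distances in it are $\ell_\infty$-distances.

\subsection{Cells}

Translate and scale so that $Y\subseteq[1/3,2/3]^d$. Put $L_i=16^{-i}$, and let $I$ be the least integer such that distinct centroids are more than $6L_I$ apart.

\begin{definition}[Cells]
The only cell of level $0$ is $(0,1]^d$. A cell $v$ of level $h-1<I$ is split using its own \emph{shift} $\xi\in[0,L_h)^d$. The shift defines, for each coordinate $j$, the \emph{$j$-grid of level $h$}, namely $\xi(j)+L_h\bZ$. We cut $v(j)$ at each of its grid points that is at distance at least $L_h$ from both ends. The products of the resulting half-open intervals are the \emph{children} of $v$, and they have level $h$. A face lying on one of these cuts is \emph{born at level $h$}. The faces of the root are born at level $0$.
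\end{definition}

All sides of a level-$i$ cell have length in $[L_i,2L_i]$. A box is \emph{empty} if it contains no centroid. For $h\le i$ we define the \emph{margin}
\[
u(h,i)=\gamma L_h(L_i/L_h)^d,\qquad\text{where }\gamma=c_0^{\,d}.
\]
The absolute constant $c_0\le1/2$ is fixed in Lemma~\ref{lm:new}. Note that $u(h,i)\le L_i/4$. The condition $u(h,i)\le a$ is equivalent to $L_h\ge(\gamma L_i^d/a)^{1/(d-1)}$, and $\gamma^{-1/(d-1)}\le c_0^{-2}$. Summing a geometric series, we get
\begin{equation}\label{eq:star}
\sum_{h:\ u(h,i)\le a}\frac a{L_h}=O\big((a/L_i)^{z_*}\big)\qquad\text{for all }a\ge0.
\end{equation}

We next describe the boxes that must never become cells. Number the faces of all boxes by $f=1,\dots,2d$ in the same way.

\begin{definition}[Fragile box]
A \emph{marked box of level $i$} is a product $B$ of half-open intervals with lengths in $[L_i,2L_i]$, together with a birth level $h_f\le i$ for every face $f$. Let $B^{(f)}$ be the box obtained by pushing every face $f'\le f$ outward by $u(h_{f'},i)$, so that $B^{(0)}=B$. We call $B$ \emph{$f$-fragile} if $B^{(f-1)}$ is empty and $B^{(f)}$ is not.
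\end{definition}

Every cell is a marked box. The following measure overestimates the expected number of descendants of a cell that belong to a given family.

\begin{definition}[Potentials and valid cells]
Let $v$ be a cell of level $g$, and let $A=32d^2$. A \emph{pattern} for $v$ consists of a level $i\in[g,I]$ and one of two options for every face $f$:
\begin{itemize}
\item $f$ is \emph{inherited}, with the position and the birth level of face $f$ of $v$; or
\item $f$ is \emph{new}, with a specified birth level $h_f\in(g,i]$, and its position is a real variable.
\end{itemize}
As an exception, two opposite new faces with the same birth level $h$ share one variable and lie exactly $L_h$ apart. The \emph{weight} of the pattern is $A^m\prod L_h^{-1}$. Here $m$ is the number of distinct birth levels of new faces, and the product has a factor $L_h^{-1}$ for every variable of birth level $h$.

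For a family $\cB$ of marked boxes, let
\[
\mu_v(\cB)=\sum_{\text{patterns}}\text{weight}\cdot\big|\{\text{values of the variables giving a level-$i$ box $B\in\cB$ with $B\subseteq v$}\}\big|,
\]
where $|\cdot|$ is Lebesgue measure, read as $0$ or $1$ if there are no variables. The \emph{potential} of face $f$ is
\[
\Phi_f(v)=\mu_v(\{\text{$f$-fragile boxes with }h_f\le g\}).
\]
The cell $v$ is \emph{valid} if $\Phi_f(v)\le\tau_g:=\frac14+\frac g{2I}$ for all $f$.
\end{definition}

The root is valid, because pushing one of its faces never captures a centroid.

\begin{lemma}[Margin property]\label{lm:margin}
Let $w$ be a valid empty cell of level $i$, and let $y\in Y$. Then $w$ has a face, born at some level $h\ge1$, such that $y$ is on its outer side at distance at least $u(h,i)$ from its hyperplane.
\end{lemma}
\begin{proof}
If $w$ were $f$-fragile, the pattern of level $i$ that inherits all faces would give $\Phi_f(w)\ge1>\tau_i$. Hence $w^{(0)},\dots,w^{(2d)}$ are all empty, and in particular $y\notin w^{(2d)}$. We have $h\ge1$ because $y$ lies in the root.
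\end{proof}

\subsection{Splitting a single cell}

In this subsection $v$ is a valid cell of level $g<I$. We describe a procedure \texttt{split} that chooses its shift, and we prove the following.

\begin{lemma}\label{lm:split}
All children produced by \texttt{split} are valid. The density of the chosen shift is at most $1+1/\log_2d\le2$ times the uniform density.
\end{lemma}

\subsubsection{Forbidding}

The \emph{halo} $w^+$ of a level-$i$ cell $w$ is the set of points at distance at most $L_i/\kappa$ from $w$. A shift for $v$ is \emph{forbidden} in each of the following cases.
\begin{itemize}
\item[(F1)] Some $j$-grid comes within $4L_{g+1}/\kappa$ of the largest or the smallest $j$-th coordinate of one of the sets $Y\cap v$ and $Y\cap v^+$.
\item[(F2)] Some $j$-grid comes within $L_{g+1}/(16kd^2)$ of the $j$-th coordinate of a centroid.
\item[(F3)] Some child of $v$ is not valid.
\end{itemize}
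A shift is \emph{safe} if it is not forbidden and all potentials of all children are at most $\tau_g$.

The procedure \texttt{split} draws uniform shifts until a test accepts one. The test must reject all forbidden shifts and accept all safe shifts. On the remaining shifts it may do anything, including tossing coins. This freedom and rule (F2) serve only to make the test efficient.

\subsubsection{Passing potentials to the children}

\begin{lemma}\label{lm:transfer}
Let $\cB$ be a family of marked boxes of levels greater than $g$. Let $\cB_1$ consist of its members that have a face born at level $g+1$, and let $\cB_0=\cB\setminus\cB_1$. Then $\mu_{v'}(\cB_0)\le\mu_v(\cB_0)$ for every shift and every child $v'$. For a uniform shift,
\[
\bE\sum_{v'}\mu_{v'}(\cB_1)\le\mu_v(\cB_1)/A.
\]
\end{lemma}
\begin{proof}
A pattern for $v'$ that inherits only faces born at levels at most $g$ is also a pattern for $v$, with the same weight. Since $v'\subseteq v$, the first claim follows.

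Now take a pattern $P'$ for $v'$ that inherits some faces born at level $g+1$. Declaring those faces new gives a pattern $P$ for $v$ with $n\ge1$ additional variables. There is at most one of them in each coordinate, because two opposite faces of $v'$ born at level $g+1$ are exactly $L_{g+1}$ apart. The additional variables take values in the grids, and the weight of $P'$ is $L_{g+1}^n/A$ times the weight of $P$.

A box lies in at most one child, so $P$ and the values of its variables determine $v'$ and $P'$. Consequently, $A\sum_{v'}\mu_{v'}(\cB_1)$ is at most the expression defining $\mu_v(\cB_1)$, with every integral over a variable of birth level $g+1$ replaced by $L_{g+1}$ times the sum over the corresponding grid. The $d$ grids are independent and uniformly shifted, so taking expectations restores the integrals.
\end{proof}

\subsubsection{The potential of a new face}

\begin{lemma}\label{lm:new}
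Let $\cF_f$ be the family of $f$-fragile boxes with $h_f=g+1$. If $c_0$ is a sufficiently small absolute constant, then $\mu_v(\cF_f)\le1/4$.
\end{lemma}
\begin{proof}
We first locate the boxes. Let $B\subseteq v$ be an $f$-fragile box of level $i$. Since $B$ is empty and has a centroid within distance $L_i/4$, the distance from its midpoint to $Y$ lies in $[L_i/2,5L_i/4]$. Assign $B$ to the cube $Q$ that contains this midpoint in a fixed tiling of $\bR^d$ by cubes of side $L_i/4$. Then $Q\subseteq B\subseteq v$, and the distance from any point of $Q$ to $Y$ lies in $[L_i/4,3L_i/2]$. These ranges are disjoint for different $i$, so the cubes used at all levels are disjoint. If $n_i$ cubes are used at level $i$, we get $\sum_in_i(L_i/4)^d\le(2L_g)^d$, that is,
\begin{equation}\label{eq:whitney}
\sum_in_i(L_i/L_{g+1})^d\le128^d.
\end{equation}

Next fix $i$, $Q$, and a pattern. Every variable is confined to an interval of length $3L_i/4$. The variable of $f$ is confined much more. Suppose that $f$ is the upper face in coordinate $j$ and has position $\theta$; the lower face is symmetric. Fix the variables in the other coordinates. This determines the set $Z$ of $j$-th coordinates of those centroids that lie in $B^{(f)}$ in all the other coordinates.

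Put $u=u(g+1,i)$. Fragility requires that $Z$ miss $(\theta-L_i,\theta]$ and meet $(\theta,\theta+u]$. If two values $\theta<\theta'<\theta+L_i$ both satisfy this, then $Z$ misses $(\theta,\theta']$, so $\theta'<\theta+u$. The possible values of $\theta$ thus have measure at most $u$. Hence the contribution of $i$, $Q$, and the pattern is at most
\[
A^m\cdot\frac u{L_{g+1}}\cdot16^{-S}=\gamma\,(L_i/L_{g+1})^d\cdot(A^m4^{-S})\cdot4^{-S},
\]
where $S$ is the sum of $i-h$ over the other variables, $h$ denoting the birth level of the variable.

The other variables have at least $m-1$ distinct birth levels, so $S\ge(m-1)(m-2)/2$. Therefore $A^m4^{-S}\le2^{O(\log^2A)}\le2^{O(d)}$. In a pattern that contributes, faces sharing a variable have $h=i$, so $S$ is also the sum of $i-h_{f'}$ over the new faces $f'\ne f$. The sum of $4^{-S}$ over these patterns is then at most $(1+\sum_{a\ge0}4^{-a})^{2d}\le6^d$. Together with \eqref{eq:whitney}, this gives $\mu_v(\cF_f)\le2^{O(d)}\gamma$, where the constant does not depend on $c_0$.
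\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:split}]
The children are valid by (F3). For the density bound, it suffices to show that a uniform shift is safe with probability at least $1-1/(2\log_2d)$.

Fix $f$, and let $\cB$ be the family of $f$-fragile boxes of level greater than $g$ with $h_f\le g$. By Lemma~\ref{lm:transfer} and Markov's inequality, with probability at least $1-2/A$ every child $v'$ satisfies both
\[
\mu_{v'}(\cB)\le\mu_v(\cB)\le\Phi_f(v)\le\tau_g\qquad\text{and}\qquad\mu_{v'}(\cF_f)\le\mu_v(\cF_f)\le1/4\le\tau_g.
\]
If $v'$ shares face $f$ with $v$, then $\Phi_f(v')=\mu_{v'}(\cB)$. Otherwise $\Phi_f(v')=\mu_{v'}(\cF_f)$. So some potential exceeds $\tau_g$ with probability at most $4d/A=1/(8d)$.

Case (F2) has probability at most $1/(8d)$, and case (F1) has probability at most $32d/\kappa\le1/(4\log_2d)$. The three probabilities add up to at most $1/(2\log_2d)$.
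\end{proof}

\subsection{Building a decision tree}

Apply \texttt{split} recursively down to level $I$. All the resulting cells are valid. A cell is \emph{live} if its halo contains a centroid, and \emph{dead} otherwise. The halo of a child lies in the halo of its parent, so the live cells form a rooted subtree. A live cell with no live child is \emph{terminal}, and an empty terminal cell is \emph{extra}. Terminal cells are disjoint, so all but at most $k$ of them are extra.

Label every terminal cell with a centroid in its halo. Replace each split by a sequence of binary cuts, delete the branches that contain no live cell, and contract the nodes with a single child. The result is a decision tree $T$ with one leaf per terminal cell. Deleting and contracting only enlarge the regions of the remaining nodes, so
\begin{equation}\label{eq:live}
\text{if $x$ lies in a live cell $w$ of level $i$, then $T(x)\in w^+$ and $\|x-T(x)\|_\infty\le3L_i$.}
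\end{equation}

\begin{lemma}\label{lm:cost}
This tree satisfies the three inequalities of Theorem~\ref{thm:point}. The first one holds for arbitrary shifts.
\end{lemma}

\begin{lemma}\label{lm:leaves}
The expected number of extra cells is $O(kd\kappa^{-z_*})$, with a constant that does not depend on $C_0$.
\end{lemma}

Both proofs compare the actual shifts with independent uniform shifts, whose law we denote by $\Pu$. A \emph{path} is a sequence of cells $w_0\supset w_1\supset\cdots\supset w_I$ in which $w_h$ is a child of $w_{h-1}$, chosen by a fixed rule from the shifts of $w_0,\dots,w_{h-1}$. Its shift and grids of level $h$ are those used to split $w_{h-1}$. Lemma~\ref{lm:split} bounds the conditional density of each shift given the earlier ones. Hence
\begin{equation}\label{eq:path}
\parbox{0.85\textwidth}{the shifts at any $n$ fixed levels of a path have joint density at most $(1+1/\log_2d)^n\le2^n$ times the uniform density.}
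\end{equation}
Under $\Pu$, grids that differ in coordinate or level are independent, and a grid of level $h$ meets a given interval of length $a$ with probability at most $a/L_h$.

\subsubsection{The error of a point}

\begin{proof}[Proof of Lemma~\ref{lm:cost}]
If $x$ is outside the root, then $\|r\|_\infty\ge1/3$ and $\Delta\le2\|r\|_\infty$, which implies all three items. Otherwise, let $(w_i)$ be the path of cells containing $x$. If $w_I$ is live, then $\Delta\le3L_I$. By the choice of $I$, the label $T(x)$ is then a nearest centroid, so $\Delta\le\|r\|_\infty$.

\emph{Item 1.} If $w_i$ is the first dead cell on the path, then $\Delta\le3L_{i-1}=48L_i$ by \eqref{eq:live}. Also $\|r\|_\infty>L_i/\kappa$, because $y\notin w_i^+$.

\emph{Item 2.} We may assume $t>\|r\|_\infty$. Let $i\le I$ be the largest level with $48L_i>t$; if there is none, then $\Delta\le t$. The event $\Delta>t$ implies that $w_i$ is dead. Put $J=\{j:r_j>L_i/\kappa\}$. It suffices to show that $w_i$ is dead with probability $O(\sum_{j\in J}(r_j/L_i)^{z_*})$.

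A dead cell is empty. By Lemma~\ref{lm:margin}, there are then $j'$ and $h$ with $u(h,i)\le r_{j'}$ such that the $j'$-grid of level $h$ passes between $x$ and $y$. By \eqref{eq:star} and \eqref{eq:path}, the probability that this happens with $j'\in J$ is within the required bound.

Suppose it happens with $j'\notin J$. Since $y\notin w_i^+$, some $j$-grid with $j\in J$ and level at most $i$ also passes between $x$ and $y$. By \eqref{eq:star} and \eqref{eq:path}, two such grids exist with probability at most
\[
\sum_{j'\notin J}\sum_{j\in J}O\Big(\Big(\frac{r_{j'}}{L_i}\Big)^{z_*}\frac{r_j}{L_i}\Big)
\le O(d\kappa^{-z_*})\sum_{j\in J}\frac{r_j}{L_i}
\le O\Big(\frac d\kappa\Big)\sum_{j\in J}\Big(\frac{r_j}{L_i}\Big)^{z_*}.
\]
This suffices because $d\le\kappa$.

\emph{Item 3.} If no $w_i$ is empty, then $\Delta\le\|r\|_\infty$. Otherwise, let $w_i$ be the first empty cell, so that $\Delta\le48L_i$. Lemma~\ref{lm:margin} gives a face $(j,\theta)$ of $w_i$, born at a level $h$ with $u(h,i)\le r_j$, such that $\theta$ is between $x(j)$ and $y(j)$. Outcomes with $L_i\le r_j$ contribute $O(\|r\|_\infty^{z_*})$ to the expectation, so assume $L_i>r_j$.

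If $h\ge i-1$, then $u(h,i)\le r_j$ gives $L_i\le2^{O(d)}r_j$. For each $j$ this leaves $O(d)$ values of $i$, and each value contributes $O(r_j^{z_*})$ by \eqref{eq:star} and \eqref{eq:path}.

Suppose that $h\le i-2$. Among the centroids on the same side of $(j,\theta)$ as $x$, let $y'$ be nearest to $x$, with ties broken by a fixed rule. Let $q$ be its distance from $x$. Both depend only on $(j,\theta)$. The cell $w_{i-1}$ is on that side and is not empty, so $q\le2L_{i-1}$. Since $w_i$ is empty, one of its faces separates $x$ from $y'$. That face does not come from the $j$-grid of level $h$, because $L_h>r_j+q$. So a second grid, of level at most $i$, passes between $x$ and $y'$. The uniform probabilities of this event, summed over all choices of the second grid, total $O(dq/L_i)$. By \eqref{eq:path}, these outcomes contribute at most a constant times
\[
\sum_j\int\sum_{i:\ L_i\ge q/32}L_i^{z_*}\Big(\sum_{h:\ u(h,i)\le r_j}\frac1{L_h}\Big)\min\Big\{1,\frac{dq}{L_i}\Big\}\,\mathrm d\theta,
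\]
where $\theta$ ranges between $x(j)$ and $y(j)$. By \eqref{eq:star}, the product of the first two factors is $O(r_j^{z_*-1})$. The minima add up to $O(\log d)$ over $i$. The total is thus $O(\log d)\sum_jr_j^{z_*}$.
\end{proof}

\subsubsection{Counting the leaves}

Fix a centroid $y$ and a coordinate $j$, and call the other coordinates \emph{lateral}. Consider a path whose cells all contain $y$ in every lateral coordinate, and put $w_{-1}=w_0$. Let $G_i$ be the event that some centroid $y'$ lies in $w_i$ in every lateral coordinate and satisfies $0<y'(j)-y(j)\le L_i$.

These events decrease with $i$, so at most two of the events $E_i=G_{i-2}\setminus G_i$ occur. We need a version of this fact that survives when we use a different path, and condition on a different rare cut, for each $i$.

\begin{lemma}\label{lm:telescope}
There are numbers $\pi_1,\dots,\pi_I\ge0$ with $\sum_i\pi_i=O(1)$, depending only on $Y$, $y$, and $j$, such that for every path as above, all levels $h,i\ge1$, and all $a>0$,
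\[
\Pr\big[E_i\text{ holds and the $j$-grid of level $h$ meets }[y(j),y(j)+a]\big]\le\pi_i\,a/L_h.
\]
\end{lemma}
\begin{proof}
Among the centroids with $j$-th coordinate greater than $y(j)$, let $y'$ be nearest to $y$, at distance $q$. If there is no such centroid, no $E_i$ occurs.

If $2L_{i-2}<q$, then $G_{i-2}$ is impossible, and we take $\pi_i=0$. If $L_i\ge dq$, then $G_i$ fails only if a lateral grid of level at most $i$ passes between $y$ and $y'$. By \eqref{eq:path} we may then take $\pi_i=8dq/L_i$, and these values sum to $O(1)$. The remaining levels form an interval $[i_1,i_2]$ of length $O(\log d)$.

Take $M=O(\log d)$ with $(81/98)^M\le d^{-2}$, and put $i_0=i_1-2-2M$. Let $H$ be the set of positive levels in $(i_0,i_2]$. Assume first that $i_0\ge1$, and define two events.
\begin{itemize}
\item $R$: for every lateral $j'$ there is a level $t\in(i_0+M,i_0+2M]$ such that no $j'$-grid with level in $(i_0,t)$ comes within $2L_t$ of $y(j')$. By Claim~\ref{cl:renewal}, $\Pu[R\text{ fails}]\le1/d$.
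\item $W$: for some lateral $j'$, a $j'$-grid of level at most $i_0$ comes within $2L_{i_0+M}$ of $y(j')$. This is a union of single-level events whose uniform probabilities total $O(d\,16^{-M})=O(1/d)$.
\end{itemize}
Suppose that $R$ holds and $W$ does not, and take the first suitable $t$ for a lateral coordinate $j'$. Both ends of $w_{t-1}(j')$ are more than $2L_t$ away from $y(j')$. The two level-$t$ grid points around $y(j')$ are therefore both cuts, and $w_t(j')$ is the interval between them. All later intervals $w_i(j')$ are determined by this one and the later $j'$-grids. Note that $t\le i_1-2$.

On $R$, define intervals by this recipe whether or not $W$ holds. Define $\widetilde E_i\subseteq R$ from them in the way that $E_i$ is defined from the actual intervals. The events $\widetilde E_i$ depend only on the lateral shifts at levels in $H$, in a way that does not depend on the path. At most two of them occur, and
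\[
E_i\subseteq\widetilde E_i\cup\{R\text{ fails}\}\cup W\qquad\text{for }i_1\le i\le i_2.
\]
If $i_0\le0$, the shifts at levels in $H$ already determine the lateral intervals. In that case we take $\widetilde E_i=E_i$, let $R$ always hold, and let $W$ never hold.

Since $|H|=O(\log d)$, the factor in \eqref{eq:path} for the levels $H\cup\{h\}$ is $O(1)$. For $W$ we apply \eqref{eq:path} to two levels at a time. Under $\Pu$ the $j$-grid is independent of all lateral grids. We may therefore take $\pi_i=O(\Pu[\widetilde E_i]+1/d)$ for $i\in[i_1,i_2]$, and these values also sum to $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:leaves}]
Call an extra cell $w$ a \emph{side cell} if some centroid in $w^+$ lies outside $w$ in exactly one coordinate. Otherwise call it a \emph{corner cell}.

\emph{Side cells.} We count the side cells for which such a centroid lies below the lower end $\theta$ of $w(j)$, for a fixed $j$. The other $2d-1$ cases are symmetric. Among the centroids that lie in $w$ laterally and have $j$-th coordinate at most $\theta$, let $y$ have the largest $j$-th coordinate. Then $y\in w^+$. Let $h\ge1$ be the birth level of the face $(j,\theta)$, and let $w_0,w_1,\dots$ be the ancestors of $w$. We have $\theta-y(j)\le L_h/\kappa$, while $\theta$ is at least $L_h$ away from the ends of $w_{h-1}(j)$. Hence $y\in w_{h-1}$.

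It follows that $w$ lies on the following path, whose rule depends only on $(y,j,h)$. The path follows $y$ down to level $h-1$. It then finds the first point at or above $y(j)$ in the $j$-grid of level $h$. If this point is a cut, the path follows the cells that have it as their lower end in coordinate $j$ and contain $y$ laterally. Otherwise the path keeps following $y$. A path contains at most one terminal cell, so $(y,j,h)$ determines $w$.

Let $D_i$ be the set of centroids that lie in $w_i$ laterally and whose $j$-th coordinate is greater than $y(j)$ and at most the upper end of $w_i(j)$. At the level of $w$ this set is empty, by the choice of $y$ and the emptiness of $w$. By (F1), $y$ does not have the largest $j$-th coordinate in $Y\cap w_{h-1}$, so $D_{h-1}\ne\emptyset$. Let $i\ge h$ be the first level with $D_i=\emptyset$.

Then $G_i$ fails. Also $G_{i-2}$ holds, because a member of $D_{i-1}$ exceeds $y$ by at most $3L_{i-1}\le L_{i-2}$ in coordinate $j$. So $E_i$ holds. Moreover, $w_i$ is empty and $y$ is outside only its face $(j,\theta)$, so Lemma~\ref{lm:margin} gives
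\[
u(h,i)\le\theta-y(j)\le L_i/\kappa.
\]
By Lemma~\ref{lm:telescope} and \eqref{eq:star}, the expected number of cells charged to $y$ is at most
\[
\sum_i\pi_i\sum_{h:\ u(h,i)\le L_i/\kappa}\frac{L_i/\kappa}{L_h}=O(\kappa^{-z_*}).
\]
Summing over the centroids and the $2d$ cases gives $O(kd\kappa^{-z_*})$.

\emph{Corner cells.} Let $N_i\subseteq Y$ be the nets of Claim~\ref{cl:nets}. Every centroid is within $L_i/\kappa$ of $N_i$, and $\iota_i(\bar y)$ denotes the distance from $\bar y\in N_i$ to the rest of $N_i$.

Let $w$ be a corner cell of level $i$. Take $y\in Y\cap w^+$, and take $\bar y\in N_i$ within $L_i/\kappa$ of $y$. By Lemma~\ref{lm:margin}, $y$ is outside a face of $w$, in a coordinate $j_1$, whose birth level $h_1$ satisfies
\begin{equation}\label{eq:h1}
u(h_1,i)\le L_i/\kappa.
\end{equation}
It is also outside a face in a coordinate $j_2\ne j_1$, born at some level $h_2\ge1$. Let $v$ be the ancestor of $w$ at level $h_2-1$, so that $y\in v^+$. By (F1), the set $Y\cap v^+$ contains a centroid at distance more than $3L_i/\kappa$ from $y$. This distance is at most $3L_{h_2-1}$. A net point within $L_i/\kappa$ of that centroid differs from $\bar y$ and is within $4L_{h_2-1}$ of $\bar y$. Therefore
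\begin{equation}\label{eq:h2}
L_{h_2}\ge\max\{L_i,\ \iota_i(\bar y)/64\}.
\end{equation}

The cell $w$ contains the point $\bar y+(3L_i/\kappa)\sigma$ for some $\sigma\in\{-1,0,1\}^d$ that is nonzero exactly in the coordinates in which $\bar y$ is outside $w$. Thus $(i,\bar y,\sigma)$ determines $w$. Consider the path of cells containing this point. For $j=j_1$, for $j=j_2$, and for every $j$ with $\sigma(j)\ne0$, it has a $j$-grid of level at most $i$ within $2L_i/\kappa$ of $\bar y(j)$.

We take a union bound over the levels of these grids and apply \eqref{eq:path}, at a cost of a factor $2$ per grid. Coordinate $j_1$ contributes a factor $O(\kappa^{-z_*})$, by \eqref{eq:h1} and \eqref{eq:star}. Coordinate $j_2$ contributes $O(\kappa^{-1}\min\{1,L_i/\iota_i(\bar y)\})$, by \eqref{eq:h2}. Every other coordinate with $\sigma(j)\ne0$ contributes at most $\sum_{h\le i}8L_i/(\kappa L_h)\le9/\kappa$. Summing over $j_1,j_2,\sigma,\bar y$, and $i$, the expected number of corner cells is at most
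\[
O(d^2\kappa^{-z_*-1})\Big(1+\frac{18}\kappa\Big)^d\sum_i\sum_{\bar y\in N_i}\min\Big\{1,\frac{L_i}{\iota_i(\bar y)}\Big\}
=O\Big(kd\kappa^{-z_*}\cdot\frac{d\log\kappa}\kappa\Big),
\]
by Claim~\ref{cl:nets}. The last fraction is $O(1)$ because $\kappa\ge128\,d\log_2d$.
\end{proof}

\subsubsection{The algorithm}\label{sec:algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
We have $\kappa^{z_*}\ge C_0dk/(s+1)$. Fix $C_0$ so large that Lemma~\ref{lm:leaves} bounds the expected number of extra cells by $(s+1)/2$. The construction then \emph{succeeds}, meaning that it produces at most $k+s$ leaves, with probability at least $1/2$.

To implement it, we split only the live cells, and we give up as soon as one level has more than $k+s$ of them. The children whose halos contain a given centroid form a product set, so they are easy to list. Rules (F1) and (F2) are checked directly. It remains to test (F3) for a shift that passes (F2).

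Suppose that a box of level $i$ contributes to $\Phi_f(v')$, where the child $v'$ has level $g'$ and its face $f$ is born at level $h\le g'$. Then a centroid is within $u(h,i)$ of the hyperplane of that face, and (F2) gives
\[
2^d\,16^{(i-g')d}\le\gamma^{-1}16^{(i-h)d}\le16kd^2.
\]
If $2^d>16kd^2$, all potentials therefore vanish. Otherwise there are at most $32^d=\mathrm{poly}(k,d)$ children, and only levels $i$ with $2^{(i-g')d}\le16kd^2$ matter. Each such level has at most $(i-g'+1)^{2d}=\mathrm{poly}(k,d)$ patterns. The term of a pattern is a known number, at most $A^{i-g'}(2\cdot16^{i-g'})^{2d}=\mathrm{poly}(k,d)$, times the probability of an easily tested event when the variables are uniform in the sides of $v'$.

Sampling thus estimates every potential to within $1/(5I)$ in polynomial time, with any inverse polynomial failure probability. We accept the shift if all estimates are at most $\tau_{g'-1}+1/(4I)$. Unless an estimate fails, this is a legitimate test for \texttt{split}. We also cap the number of shifts drawn for a cell at a polynomial, and keep the last one if the cap is reached.

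One attempt now takes polynomial time. With enough samples, it agrees with an exact run, in which wrong answers of the test are corrected and there is no cap, except with probability $\kappa^{-2}$. So an attempt succeeds with probability at least $1/3$, and we repeat until one does. An event of probability $\beta$ in the exact run has probability at most $3(\beta+\kappa^{-2})$ for the output.

Now apply Lemma~\ref{lm:cost}. Item 1 holds for all shifts. In item 2, either the sum has no terms, and then the probability is zero by item 1, or the sum is at least $(48\kappa)^{-2}$ and absorbs the error. In item 3, the error contributes at most $3\kappa^{-2}(48\kappa\|r\|_\infty)^{z_*}=O(\|r\|_\infty^{z_*})$.
\end{proof}

\section{Lower Bound}\label{sec:lb}

Our instances consist of distant copies of one \emph{block} of centroids. Lemma~\ref{lm:block} shows that the centroids of a block are far apart. Lemma~\ref{lm:cut} shows that no tree can separate small cubes around all of them. Theorem~\ref{thm:lb} then chooses the parameters.

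We identify $[0,1)^d$ with the torus $\bR^d/\bZ^d$. An $\ell_1$-ball of radius $R$ has volume at most $(2eR/d)^d$. Consequently, for every positive integer $m$,
\begin{equation}\label{eq:ball}
\parbox{0.85\textwidth}{an $\ell_1$-ball of radius $\eta d$ in the torus contains at most a fraction $(2e(\eta+\frac1{2m}))^d$ of the points of $\{0,\frac1m,\dots,\frac{m-1}m\}^d$.}
\end{equation}
We use two choices of a set $G$ in the torus. The first is $G=\{0\}$. The second exists when $d$ exceeds an absolute constant $d_0$, and is the set of Claim~\ref{cl:G}; it has $b^5\le2^d$ points, where $b=\lceil2^{d/10}\rceil$.

\begin{lemma}\label{lm:block}
For either choice of $G$ and every prime $m\ge10^6$, there is $\alpha\in\{\frac1m,\dots,\frac{m-1}m\}^d$ such that the $K=m|G|$ points of the block
\[
Z=\{a\alpha+g\bmod1:\ 0\le a<m,\ g\in G\}
\]
have pairwise $\ell_1$-distances at least $\eta d$, where $\eta=m^{-1/d}/100$.
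\end{lemma}
\begin{proof}
Points with the same $a$ are far enough apart by Claim~\ref{cl:G}. Choose $\alpha$ uniformly. For $a\not\equiv0\pmod m$, the point $a\alpha$ is uniform on $(m-1)^d\ge(m/2)^d$ grid points. Since $\eta\ge1/m$, the bound \eqref{eq:ball} shows that $a\alpha+g-g'$ is within $\eta d$ of $0$ with probability at most $(8e\eta)^d$. A union bound over $(a,g,g')$ gives failure probability at most $m4^d(8e\eta)^d=(32e/100)^d<1$.
\end{proof}

A tree \emph{separates} a set $S$ if each cube $y+[-1/m,1/m]^d$ with $y\in S$ lies in the region of a single leaf, and these leaves are distinct.

\begin{lemma}\label{lm:cut}
If a tree separates $S\subseteq Z$, then $|Z\setminus S|\ge1$. For the second choice of $G$ and $m\ge d$, we have $|Z\setminus S|=\Omega(Kd/m)$.
\end{lemma}
\begin{proof}
We may assume $|S|\ge2$. After deleting branches and contracting, every leaf contains exactly one of the cubes of $S$. For a node $v$, let $C_v$ be the box of all $y\in[0,1)^d$ whose cube lies in the region of $v$. If $v$ has the cut $(j,\theta)$, then $C_v$ is the disjoint union of the boxes of its two children and a slab, defined by $\theta-1/m<y(j)\le\theta+1/m$. Both child boxes contain points of $S$, so the slab has full width $2/m$. It contains no point of $S$. The $j$-th coordinates of $Z$ include a full coset of $\frac1m\bZ$ modulo $1$, so the slab at the root meets $Z$. This proves the first claim.

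For the second claim put $V=4d/b$, so that $\log(1/V)=\Omega(d)$. A product of at most $d$ arcs with volume $\beta$ contains at least a fraction $\beta-d/b$ of the grid with spacing $1/b$. Together with Claim~\ref{cl:G}, this gives two counting bounds.
\begin{itemize}
\item A box of volume $\nu\ge V$ contains at least a fraction $\nu/2$ of every translate of $G$. It thus contains at least $K\nu/2\ge K\nu/4+1$ points of $Z$.
\item Consider a slab in coordinate $j$ with cross-section $\beta\ge V$ and volume $\nu=2\beta/m$. For every $t\in\{0,\dots,b-1\}$, choose $a$ such that $a\alpha(j)+t/b\bmod1$ is in the $j$-th side of the slab. At least $|G|\big((\beta-d/b)/b-b^{-2}\big)\ge|G|\beta/(2b)$ points $g\in G$ have $g(j)=t/b$ and $a\alpha+g$ in the slab. Summing over $t$, the slab contains at least $K\nu/4$ points of $Z$.
\end{itemize}

Descend from the root, and stop at leaves and at nodes with $|C_v|<V$. This partitions $[0,1)^d$ into \emph{small} boxes of volume less than $V$, leaf boxes of volume at least $V$, and slabs of cross-section at least $V$. A part of volume $\nu$ of either of the last two kinds contains at least $K\nu/4$ points of $Z\setminus S$.

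Put $\varepsilon=1/m$. We claim that the small boxes below a node $v$ have total volume at most $V^\varepsilon|C_v|^{1-\varepsilon}$. This is clear at the nodes where we stop. At any other node, the volumes of the two child boxes satisfy $\nu_1+\nu_2\le(1-2\varepsilon)|C_v|$, and the claim follows by induction from
\[
\nu_1^{1-\varepsilon}+\nu_2^{1-\varepsilon}\le2^\varepsilon(1-2\varepsilon)^{1-\varepsilon}|C_v|^{1-\varepsilon}\le|C_v|^{1-\varepsilon}.
\]
The other parts therefore have total volume at least $1-V^{1/m}=\Omega(d/m)$.
\end{proof}

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ such that
\begin{enumerate}
\item $\PoE_{p,z}(k,s,d)\ge c^z\max\{1,(k/(s+1))^{z-1-z/d}\}$ for all $0\le s<k$;
\item $\PoE_{p,z}(k,s,d)\ge c^zd^{\,z-1+\max\{1,z/p\}}(k/s)^{z-1-z/d}$ if $2^d\le s\le ck$.
\end{enumerate}
\end{theorem}
\begin{proof}
First take $4k$ consecutive integer points on a coordinate axis. The optimal cost with $k$ centroids is at most $4k2^z$. Any $2k$ labels leave at least $2k$ points at distance at least $1/2$. So the price is at least $\Omega(1)^z$, and in item 1 we may assume that $k/(s+1)$ exceeds a large constant.

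Given a block with $K\le k$ points, let $Y$ consist of $\lfloor k/K\rfloor$ distant translates of it, together with enough further distant points to make $|Y|=k$. By Lemma~\ref{lm:block}, the $\ell_p$-distances in $Y$ are at least $R=d^{1/p}\eta$. The data consist of \emph{satellites} of each $y\in Y$. These are either the two diagonal points $y\pm(1,\dots,1)/m$ or the $2d$ axis points $y\pm e_j/m$. In both cases the satellites are within $R/4$ of $y$, and a box containing all of them contains the cube of $y$. Clustering with $Y$ costs at most $2kd^{z/p}m^{-z}$ in the diagonal case and $2kdm^{-z}$ in the axis case.

Fix a tree with at most $k+s$ leaves. A leaf \emph{serves} $y$ if its label is at distance less than $R/2$ from $y$, so each leaf serves at most one centroid. Let $F$ be the set of centroids that have a satellite in a leaf that does not serve them. The tree costs at least $|F|(R/4)^z$.

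Let $S$ be the set of centroids outside $F$ whose satellites all lie in one leaf. The tree separates $S$. Every centroid outside $F\cup S$ is served by at least two leaves, so $|S|+2(k-|F|-|S|)\le k+s$. With $U=k-|S|$, this reads $|F|\ge(U-s)/2$. If $U\ge2s$, the competitive ratio is therefore at least
\begin{equation}\label{eq:ratio}
\Omega(1)^z\,\frac Uk\,m^{z-z/d}\quad\text{(diagonal)}\qquad\text{or}\qquad\Omega(1)^z\,\frac Uk\,d^{z/p-1}m^{z-z/d}\quad\text{(axis)}.
\end{equation}

For item 1, take $G=\{0\}$, diagonal satellites, and a prime $m$ between $k/(4(s+1))$ and $k/(2(s+1))$. Applying Lemma~\ref{lm:cut} to each block gives $U\ge\lfloor k/m\rfloor\ge2(s+1)$, and \eqref{eq:ratio} gives the claim.

For item 2 we may assume $d>d_0$, since otherwise it follows from item 1. Take the second choice of $G$. Lemma~\ref{lm:cut} gives $U\ge c_1kd/m$ for an absolute constant $c_1\le1$, provided that $m\ge\max\{d,10^6\}$ and $K\le k$. Choose a prime $m$ between $c_1kd/(4s)$ and $c_1kd/(2s)$. The first condition holds because $s\le ck$. The second holds for large $d_0$ because $K\le kd\,b^5/2^d$. We get $U\ge2s$, so the better of the two bounds in \eqref{eq:ratio} is at least $\Omega(1)^zd^{\max\{1,z/p\}}m^{z-1-z/d}$. It remains to substitute $m=\Theta(dk/s)$ and use $d^{1/d}\le2$.
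\end{proof}

\begin{corollary}\label{cor:tight}
For all $0\le s<k$ and all $p$, with constants depending only on $d$ and $z$,
\[
\PoE_{p,z}(k,s,d)=\Theta\Big(\max\Big\{1,\Big(\frac k{s+1}\Big)^{z-1-z/d}\Big\}\Big).
\]
If $2^d\le s<k/\log_2d$, then $\PoE_{2,2}(k,s,d)=\Theta\big(d^2(k/s)^{1-2/d}\big)$ with absolute constants.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to optimal centroids and compare with Theorem~\ref{thm:lb}. In the second statement we have $\lambda\le k/s$. If $s>ck$ there, then $d$ is bounded by an absolute constant, and item 1 of Theorem~\ref{thm:lb} suffices.
\end{proof}

\appendix
\section{Helper claims}\label{sec:helper}

\begin{claim}\label{cl:renewal}
Fix $y\in\bR$ and integers $i_0$ and $M\ge1$. For each $t\in(i_0,i_0+2M]$, take an independent, uniformly shifted grid with spacing $L_t$. With probability at least $1-(81/98)^M$, there is $t\in(i_0+M,i_0+2M]$ such that no grid with level in $(i_0,t)$ comes within $2L_t$ of $y$.
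\end{claim}
\begin{proof}
Let $X_t$ be the number of integers $a\ge1$ such that the grid of level $t$ comes within $2L_{t+a}$ of $y$. Then $\Pr[X_t\ge a]=4\cdot16^{-a}$, so
\[
\bE\,2^{X_t}=1+\sum_{a\ge1}2^{a-1}\cdot4\cdot16^{-a}=9/7.
\]
If all $M$ candidate levels fail, then $\sum_tX_t\ge M$. By Markov's inequality, this has probability at most $2^{-M}(9/7)^{2M}=(81/98)^M$.
\end{proof}

\begin{claim}\label{cl:nets}
There are sets $N_i\subseteq Y$ such that every centroid is within $L_i/\kappa$ of $N_i$ and
\[
\sum_i\sum_{y\in N_i}\min\{1,L_i/\iota_i(y)\}=O(k\log\kappa),
\]
where $\iota_i(y)\in(0,\infty]$ is the distance from $y$ to $N_i\setminus\{y\}$.
\end{claim}
\begin{proof}
Order $Y$ by repeatedly choosing a point farthest from those already chosen \cite{Gon85}. Let $\varrho(y)$ be the distance from $y$ to its predecessors, with $\varrho=\infty$ for the first point. The values $\varrho$ are nonincreasing along the order, so $N_i=\{y:\varrho(y)>L_i/\kappa\}$ has the covering property.

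For any $t>0$, the points with $\varrho>2t$ are more than $2t$ apart. Those of them that lie in $N_i$ and have $\iota_i\le t$ therefore have distinct nearest neighbors in $N_i$, all with $\varrho\le2t$. Hence
\[
|\{y\in N_i:\iota_i(y)\le t\}|\le2\,|\{y\in N_i:\varrho(y)\le2t\}|.
\]
Integrating against $L_it^{-2}\,\mathrm dt$ over $t\ge L_i$ bounds the inner sum in the claim by $2\sum_{y\in N_i}\min\{1,2L_i/\varrho(y)\}$. The first point contributes nothing to this. Every other point belongs to $N_i$ only when $L_i<\kappa\varrho(y)$, so it contributes $O(\log\kappa)$ over all levels.
\end{proof}

\begin{claim}\label{cl:G}
Let $d$ be sufficiently large, $b=\lceil2^{d/10}\rceil$, and $\Gamma=\{0,\frac1b,\dots,\frac{b-1}b\}^d$. There is a set $G\subseteq\Gamma$ of $b^5$ points with pairwise $\ell_1$-distances at least $d/100$ in the torus, such that every product $B$ of arcs satisfies
\[
\left|\frac{|G\cap B|}{|G|}-\frac{|\Gamma\cap B|}{|\Gamma|}\right|\le b^{-2}.
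\]
\end{claim}
\begin{proof}
Draw $b^5$ independent uniform points of $\Gamma$. By \eqref{eq:ball}, some two of them are too close with probability at most $b^{10}(2e(\frac1{100}+\frac1{2b}))^d$. There are at most $b^{2d}$ distinct sets $\Gamma\cap B$, so by Hoeffding's inequality the second property fails with probability at most $2b^{2d}e^{-2b}$. Both bounds tend to zero as $d$ grows.
\end{proof}

\end{document}
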